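# The limits of environmental switching for fixation in multi-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a switching environment can help a single mutant to take over a large population of size $N$. Individuals play one of two $n$-player games with opposite payoff differences and non-degenerate fixed points. The environment may follow any deterministic or random schedule, but it does not respond to the population. As $N\to\infty$, no schedule can beat the probability $\rho$ of escaping early extinction. For the Moran process with exponential fitness we show that, outside one hyperplane of games, a periodic schedule comes arbitrarily close to $\rho$ within $O(N\log N)$ steps. The Fermi process has the same fixation probabilities in every constant environment, but it obeys a different law. The value $\rho/n$ can always be approached, and for every $\varepsilon>0$ there are $n$-player games in which no schedule achieves more than $(1+\varepsilon)\rho/n$ within $N^{2-\varepsilon}$ steps. For generic games, two slopes of the deterministic flow decide whether the Fermi process can approach $\rho$ on the time scale $N\log N$.

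## 1 Introduction

Selection in a multi-player game can balance at several compositions of the population [1]. A mutant must pass all of these internal fixed points on its way to fixation. A changing environment can assist it, because a fixed point which traps the population under one set of conditions may repel it under another.

Ashcroft, Altrock and Galla [2] developed a theory of fixation in Markovian environments. Baron and Galla [3] extended it to sojourn times, and studied three-player games in which a switch reverses the flow but leaves the fixed points in place. For $N=50$ they found that the probability of fixation by a given time peaks at intermediate switching parameters. They also found that the parameters which favour early fixation differ from those which favour eventual fixation. Their optimisation runs over the two rates of a Markov chain, which leaves open what an arbitrary environment could achieve.

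Other work treats mutants under prescribed time-dependent or random selection [4, 5], and periodic or multi-state environments [6, 7]. Optimal control of fixation and extinction has been studied for controllers who observe the population [8, 9]. Fischer, Vázquez-García and Mustonen [8] show numerically how control deteriorates when observations become sparse. We know of no earlier bound which captures the cost of crossing internal fixed points and holds for every population-independent environment.

Here we optimise over all such environments, for the reversing games of [3] with any number of players and in the limit of large populations. For the Moran process used in [3] we find the optimum exactly, except on one hyperplane of games. It equals the probability $\rho$ that the mutant survives while rare, and it can be approached in a time of the smallest possible order.

We then show that this conclusion depends on the update rule. The Fermi process [10] is the imitation rule whose fixation probabilities agree with those of the Moran process in every constant environment [11]. For this process the best that can be guaranteed in an $n$-player game is exactly $\rho/n$, on horizons much longer than $N\log N$ and at most $N^{2-\varepsilon}$ steps. The main step is a supermartingale bound which is uniform over all schedules, however finely they are tuned to $N$.

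Our constructions use two known ideas. One is that fluctuations protect a rare type under global competition, but not under pairwise competition [5, 12]. The other is the rectification of noise by periodic driving, as in Brownian ratchets [13].

Sec. 2 defines the model, and Sec. 3 states the results. We apply them to three-player games in Sec. 4 and list open questions in Sec. 5. The two theorems are proved in the Supplement.

## 2 Model definition

### 2.1 Reversing games

The population contains $i$ mutants of type $A$ and $N-i$ wildtypes $B$, and we write $x=i/N$. The environment has two states, $\sigma=\pm1$. A player who meets $j$ mutants among $n-1$ randomly chosen opponents receives $a_{j,\sigma}$ or $b_{j,\sigma}$, according to type. As in [3] we take $a_{j,\sigma}-b_{j,\sigma}=\sigma c_j$. The expected payoffs then satisfy, uniformly in $i$,

$$
\pi_A^\sigma(i)-\pi_B^\sigma(i)=\sigma c(x)+O(1/N),\qquad c(x)=\sum_{j=0}^{n-1}c_j\binom{n-1}{j}x^j(1-x)^{n-1-j}.
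$$

Every polynomial of degree at most $n-1$ arises in this way. We speak of a *reversing game* if $c(0)>0$, $c(1)\ne0$, and $c$ has $k\ge1$ zeros in $(0,1)$, all of them simple. We label the fixed points

$$
0=x_0<x_1<\dots<x_k<x_{k+1}=1,
$$

and note that $k\le n-1$. The payoffs and the intensity of selection $\beta>0$ are held fixed as $N\to\infty$.

### 2.2 Population dynamics and schedules

Let $D(x)=x(1-x)$ and $r=\exp[\beta(\pi_A^\sigma(i)-\pi_B^\sigma(i))]$. In one step the population moves to $i\pm1$ with probability $\omega^\pm$, where

$$
\begin{aligned}
\text{Moran:}\qquad&\omega^+=\frac{Dr}{xr+1-x},&&\omega^-=\frac{D}{xr+1-x},\\
\text{Fermi:}\qquad&\omega^+=\frac{Dr}{1+r},&&\omega^-=\frac{D}{1+r}.
\end{aligned}
$$

Both rules have $\omega^-/\omega^+=1/r$, so their fixation probabilities agree when $\sigma$ is constant.

A *schedule* is a sequence $\sigma_0,\sigma_1,\dots$, which may depend on $N$ and on the game. Our object of study is

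$$
Q^*(t)=\max_{\text{schedules}}\ \mathrm{Prob}(\text{a single mutant reaches fixation within }t\text{ steps}).
$$

A random environment which evolves independently of the population is a mixture of schedules. Upper bounds on $Q^*$ therefore cover all such environments, Markovian or not.

There are two elementary constraints. The first involves

$$
\rho=1-e^{-\beta c(0)}.
$$

For fixed $h$ and $i<h$ we have $\omega^-/\omega^+\ge e^{-\beta c(0)}-o(1)$ in both environments. Comparing with a biased random walk, and then letting $h\to\infty$, gives

$$
\mathrm{Prob}(\text{the mutant ever reaches frequency }x_1)\le\rho+o(1),\tag{1}
$$

uniformly over schedules. Second, the mean number of mutants grows by a factor of at most $1+C/N$ per step. Hence $Q^*(t)\le e^{Ct/N}/N$, and a non-vanishing chance of fixation requires at least of order $N\log N$ steps.

## 3 The best possible fixation probability

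### 3.1 Moran process

**Theorem 1.** *Consider the Moran process for a reversing game with $c(0)+c(1)\ne0$. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $N$, a periodic schedule leads to fixation within $CN\log N$ steps with probability at least $\rho-\varepsilon$. Consequently $Q^*(t_N)\to\rho$ whenever $t_N/(N\log N)\to\infty$.*

One schedule thus meets both constraints of Sec. 2.2, up to $\varepsilon$ in the probability and a constant factor in the time. It interrupts each phase of $\sigma=-1$ with short pulses of $\sigma=+1$. The pulses only slow the motion near internal fixed points, but they reverse the net motion near extinction.

The hypothesis cannot be omitted. Suppose that $a_{j,\sigma}=b_{n-1-j,\sigma}$, so that the game is invariant under exchange of the types, and let $N$ be even. No schedule then gives fixation from $i=N/2$ with probability above $1/2$, and so $Q^*\le\rho/2+o(1)$.

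### 3.2 Fermi process

The deterministic flow of the Fermi process is $\dot x=\sigma f(x)$, with $f(x)=D(x)\tanh(\beta c(x)/2)$. We define

$$
\lambda_j=|f'(x_j)|,\qquad
\ell_j=\begin{cases}1/\lambda_j,&j=0,\ k+1,\\ 1/(2\lambda_j),&1\le j\le k,\end{cases}
\qquad L_j=\ell_j+\ell_{j+1}.
$$

Passing between $x_j$ and $x_{j+1}$ along the flow takes about $L_jN\log N$ steps. Let $m\in\{0,\dots,k\}$ be the largest index such that

$$
L_0<L_1<\dots<L_m .
$$

At each of the first $m$ internal fixed points, the way back is quicker than the way forward. We also set

$$
\gamma_j=\min\{1,\lambda_j(L_j-L_{j-1})\},\qquad\gamma=\min\{1,\gamma_1,\dots,\gamma_m\}>0,
$$

and

$$
q(\alpha)=\sqrt{\frac\pi2}\left[\int_0^{\sqrt{1+\alpha}}e^{-z^2/2}\,dz+\frac{\sqrt{1+\alpha}}{\alpha}\,e^{-(1+\alpha)/2}\right]^{-1}.\tag{2}
$$

We have $0<q<1$, and $q(\alpha)\to1$ exponentially fast as $\alpha\to\infty$. For example, $q(2)\approx0.934$ and $q(5)\approx0.995$.

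**Theorem 2.** *Consider the Fermi process for a reversing game.*

*(a) If $t_N=o(N^{1+\gamma})$, then*

$$
\limsup_{N\to\infty}Q^*(t_N)\le\rho\left[1+\sum_{j=1}^m\prod_{l=1}^jq\!\left(\frac{\lambda_{l-1}}{\lambda_l}\right)\right]^{-1}.
$$

*(b) If $t_N/(N\log N)\to\infty$, then $\liminf Q^*(t_N)\ge\rho/(k+1)$. If in addition $L_m,\dots,L_k$ are distinct, then*

$$
\liminf_{N\to\infty}Q^*(t_N)\ge\frac{\rho}{m+1}.
$$

Suppose the $L_j$ are distinct. The theorem shows that $\rho$ can be approached on the time scale $N\log N$ if and only if $L_1<L_0$. For $k\ge2$ this condition reads

$$
\lambda_0<2\lambda_2,\tag{3}
$$

however many further fixed points there are.

The intuition for (a) is as follows. A population leaves $x_j$ to either side with equal probability. If $L_{j-1}<L_j$, any phase long enough to complete the step forward also completes the step back. This is not a proof, because a schedule can bring the population close to $x_{j-1}$, let demographic noise act there, and retrieve it. Doing so breaks the symmetry between the two sides, and it can be repeated many times. The factor $q$ bounds the total gain from all such manoeuvres.

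### 3.3 The worst case among $n$-player games

**Corollary 3.** *Consider the Fermi process, and fix $n\ge2$ and $\beta>0$. Every reversing $n$-player game has $\liminf Q^*(t_N)\ge\rho/n$ when $t_N/(N\log N)\to\infty$. Conversely, for every $\varepsilon>0$ there is a reversing $n$-player game with $c(0)=1$ such that, for all large $N$,*

$$
Q^*(N^{2-\varepsilon})\le(1+\varepsilon)\,\frac{\rho}{n}.
$$

*Proof.* The first claim follows from Theorem 2(b), since $k+1\le n$. For the second, take $b_{j,\sigma}=1$ and

$$
c(x)=\prod_{j=1}^{n-1}\left(1-\frac{x}{x_j}\right),\qquad x_j=1-\delta^j.\tag{4}
$$

Then $\lambda_0=\tanh(\beta/2)$. As $\delta\to0$,

$$
\lambda_j\sim\frac\beta2\,\delta^{\sum_{l=1}^{n-1}\min(l,j)}\qquad(1\le j\le n).
$$

Thus $\lambda_{j-1}/\lambda_j\to\infty$ for $1\le j\le n-1$, while $\lambda_{n-1}/\lambda_n\to1$. It follows that $\lambda_j(L_j-L_{j-1})=\lambda_j(\ell_{j+1}-\ell_{j-1})$ diverges for $j\le n-2$ and tends to one for $j=n-1$. Hence $m=n-1$ for small $\delta$, the exponent $\gamma$ tends to one, and so does every factor $q$ in Theorem 2(a). ∎

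For small $\delta$ the games (4) satisfy the hypothesis of Theorem 1. The optimal fixation probabilities of the two update rules can therefore differ by a factor arbitrarily close to $n$.

The exponent two cannot be increased for these games. First drive the Fermi process to $x_1$, and then choose $\sigma$ by a fair coin at every step. The process becomes neutral. It is absorbed in $O(N^2)$ steps on average, and it reaches fixation from $x_1$ with probability $1-\delta+o(1)$.

## 4 Three-player games

The games of [3] have $c(x)=(1-x/x_1)(1-x/x_2)$. Here $c(1)>0$, so Theorem 1 applies to all of them, with $\rho=1-e^{-\beta}$.

For the Fermi process, condition (3) becomes

$$
\tanh\frac\beta2<\beta\,\frac{(1-x_2)(x_2-x_1)}{x_1}.\tag{5}
$$

When it holds, a simple schedule approaches $\rho$, even if some of the $L_j$ coincide. It alternates long phases of $\sigma=+1$ with phases of $\sigma=-1$ lasting $dN\log N$ steps, where $L_1<d<L_0$. By Lemma 5 below, these phases allow passage from $x_1$ to $x_2$ but not to extinction.

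The main example in [3] has $x_1=0.3$, $x_2=0.7$ and $\beta=1/2$. For the Fermi process this gives $\lambda_0=\lambda_3\approx0.245$ and $\lambda_1=\lambda_2=0.1$, so that $m=1$ and $\gamma\approx0.092$. For $N\log N\ll t_N\le N^{1.09}$ we obtain

$$
\text{Moran: }\ \frac{Q^*(t_N)}{\rho}\to1,\qquad\qquad\text{Fermi: }\ \frac12-o(1)\le\frac{Q^*(t_N)}{\rho}\le0.511+o(1).
$$

By (5), the gap between the two rules closes when $\beta$ exceeds approximately $1.78$. These are asymptotic statements, and they give no numerical prediction at $N=50$.

## 5 Conclusions and outlook

Shared fixed points can be crossed only with the help of demographic noise, and a fixed schedule cannot tell whether a crossing has succeeded. In the Moran process this ignorance generically costs nothing in large populations. In the Fermi process it can cost a factor $n$, and no more, on horizons between $N\log N$ and $N^{2-\varepsilon}$ steps.

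Three questions remain open. For an individual game with $m\ge1$ the bounds of Theorem 2 do not coincide, although they are close when successive slopes are well separated. We have not determined the Moran optimum on the hyperplane $c(0)+c(1)=0$. Finally, we do not know the Fermi optimum for general games when time is unlimited.

---

# Supplementary Material

## S1 A bound for all schedules

This section concerns the Fermi process, for which

$$
\omega^++\omega^-=D,\qquad\omega^+-\omega^-=\sigma f+O(D/N),\qquad\omega^\pm\ge D/C.
$$

Constants $C$ never depend on $N$, on time or on the schedule. We write $u\asymp v$ if $u/v$ lies between two positive constants. Let $i_j=\lceil Nx_j\rceil$.

**Lemma 4.** *Let $1\le j\le k$, $L_{j-1}<L_j$ and $t_N=o(N^{1+\gamma_j})$, and put $\alpha=\lambda_{j-1}/\lambda_j$. Start the population at $i_j$. Uniformly over schedules, the probability that it reaches $i_{j+1}$ before $i_{j-1}$, and within $t_N$ steps, is at most $1/(1+q(\alpha))+o(1)$.*

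We prove this with an approximate supermartingale. It is a smoothed step at $x_j$, whose width is computed backwards in time from the schedule.

### S1.1 The test function

**Coordinate.** Write $\lambda=\lambda_j$ and $I=(x_{j-1},x_{j+1})$. Replacing $(\sigma,f)$ by $(-\sigma,-f)$ if necessary, we may assume $f'(x_j)=\lambda$. The function

$$
y(x)=(x-x_j)\exp\int_{x_j}^x\left(\frac{\lambda}{f(v)}-\frac1{v-x_j}\right)dv
$$

is a smooth increasing bijection $I\to\mathbb R$, with $fy'=\lambda y$ and $y'(x_j)=1$. At a small distance $w$ from the endpoint $x_{j\pm1}$,

$$
|f|\asymp w,\qquad|y|\asymp w^{-\lambda/\lambda_{j\pm1}},\qquad\frac{D}{f^2}\asymp|y|^{\theta_\pm},\qquad\text{where }\theta_\pm=\frac1{\lambda\ell_{j\pm1}}.\tag{S1}
$$

The third relation uses $D\asymp1$ at an internal endpoint and $D\asymp w$ at an absorbing one. Note that $\gamma_j=\min\{1,\,1/\theta_+-1/\theta_-\}$.

**Profile.** Fix $K\in(1,1+\alpha)$, $\varepsilon>0$ and $z_0>0$. Set

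$$
\psi(z)=\begin{cases}z+\varepsilon,&z\ge0,\\ \max\{z+\varepsilon,\ K/z\},&z<0.\end{cases}
$$

This function is Lipschitz, and it is bounded on every left half-line. It satisfies

$$
\psi(z)\ge z+\varepsilon\ \text{ for all }z,\qquad z\psi(z)\le K\ \text{ for }z<0.\tag{S2}
$$

Define the increasing function $\Phi$ by $\Phi''=-\psi\Phi'$, $\Phi(-\infty)=0$ and $\Phi(z_0)=1$. Its derivative has a Gaussian tail on the right and decays like $|z|^{-K}$ on the left. For $G(z)=z\Phi'(z)$ we therefore have

$$
|G|\le C\min(1,|z|),\qquad|z\psi G|\le C,\qquad|G|\asymp\min(|z|,|z|^{1-K})\ \text{ for }z<0.\tag{S3}
$$

For $s>0$ let $H_s(x)=\Phi(y(x)/s)$, extended continuously by $H_s(x_{j-1})=0$. With $z=y(x)/s$, and for $x\ne x_j$,

$$
H_s'=\frac{\lambda G(z)}{f},\qquad H_s''=\frac{\lambda^2G(z)}{f^2}\left[1-\frac{f'}{\lambda}-z\psi(z)\right].\tag{S4}
$$

**Width.** Let $\Gamma$ be a large constant, chosen below. Given the schedule, set $s_{t_N}=1$ and

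$$
s_t=s_{t+1}\exp\left(-\frac{\sigma_t\lambda}{N}+\frac{u(s_{t+1})}{N^2}\right),\qquad u(s)=\frac{D(x_j)}{2s^2}-\Gamma s^{\theta_+}.
$$

For large $N$ we have, at all times,

$$
\frac{D(x_j)}{2s_t^2}\le3\lambda N,\qquad\Gamma s_t^{\theta_+}\le3\lambda N.\tag{S5}
$$

This follows by backward induction. Under (S5) one step changes $\log s$ by at most $4\lambda/N$. If the first quantity exceeds $2\lambda N$, then $u\ge\lambda N$, and the next backward step does not decrease $s$. If the second exceeds $2\lambda N$, then $u\le-\lambda N$, and that step does not increase $s$.

### S1.2 The one-step estimate

Let $X_t$ denote the mutant frequency. Fix $t$ and a state $x=i/N$ with $i_{j-1}<i<i_{j+1}$. Write $s=s_{t+1}$ and $z=y(x)/s$, and suppose that $z\le2z_0$. We claim that

$$
\mathbb E[H_s(X_{t+1})\mid X_t=x]\le H_{s_t}(x)+CN^{-1-\gamma_j}.\tag{S6}
$$

We first check that the left-hand side is defined. The choice of $i_{j-1}$ gives $x-1/N\ge x_{j-1}$. Near the right endpoint, with $w=x_{j+1}-x$, Eqs. (S1) and (S5) give

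$$
\frac1w\le C\frac{D}{f^2}\le Cs^{\theta_+}\le\frac{CN}{\Gamma},\tag{S7}
$$

with constants independent of $\Gamma$. For large $\Gamma$ we thus have $w\ge2/N$.

Taylor expansion in $\log s$, using (S3) and (S5), yields

$$
H_{s_t}(x)=H_s(x)+\frac{\sigma_t\lambda G(z)}{N}-\frac{u(s)G(z)}{N^2}+O(N^{-2}).
$$

Now expand the expectation in (S6) in $x$, with Lagrange remainder. Since $fH_s'=\lambda G$, the terms of order $1/N$ cancel. It remains to show that $R\le CN^{1-\gamma_j}$, where

$$
R=\frac12\sum_\pm\omega^\pm H_s''(\xi_\pm)+CD(x)H_s'(x)+\frac{D(x_j)G(z)}{2s^2}-\Gamma s^{\theta_+}G(z),
$$

and $\xi_\pm$ lies strictly between $x$ and $x\pm1/N$. Call the four terms $R_1,\dots,R_4$, and put $\zeta_\pm=y(\xi_\pm)/s$. We fix a narrow strip at each end of $I$ and a small $\delta>0$, and distinguish four cases.

**(i) $x$ lies in the right strip.** Here $0<z\le2z_0$. Since $w\ge2/N$, we have $f(\xi_\pm)\asymp f(x)$ and $\zeta_\pm\asymp z$. As $\Phi'$ is bounded below on $[0,2z_0]$, it follows that $G(\zeta_\pm)\le Cz\le CG(z)$. Eqs. (S4) and (S7) give

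$$
R_1+R_2\le CG(z)\frac{D}{f^2}\le Cs^{\theta_+}G(z),
$$

with $C$ independent of $\Gamma$. We now fix $\Gamma$ so large that $R_1+R_2+R_4\le0$. The remaining term $R_3=D(x_j)z^2G(z)/(2y^2)$ is bounded.

**(ii) $x$ lies in the left strip.** Here $G<0$, so $R_3<0$. At the endpoint, $1-f'/\lambda=1+\alpha>K$. By (S2), the bracket in (S4) is bounded below by a positive constant if the strip is narrow. Hence $H_s''(\xi_-)\le0$.

The distance of $\xi_+$ from the endpoint is between one and two times that of $x$. By (S1) and (S3) we have $f(\xi_+)\asymp f(x)$ and $G(\zeta_+)\asymp G(z)$. Therefore $R_1\le-C^{-1}|G|D/f^2$. Narrowing the strip makes $R_2=C\lambda|G|D/|f|$ less than half of this in size. Thus

$$
R\le|G(z)|\left(\Gamma s^{\theta_+}-C^{-1}|y|^{\theta_-}\right).
$$

The right-hand side is positive only if $|y|\le Cs^{\theta_+/\theta_-}$, which also forces $s\ge1/C$. In that event we use $|G|\le C|y|/s$ and $s\le CN^{1/\theta_+}$ to obtain

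$$
R\le Cs^{\theta_+-1+\theta_+/\theta_-}\le C\max\{1,N^{1-1/\theta_++1/\theta_-}\}=CN^{1-\gamma_j}.
$$

**(iii) $|x-x_j|\le\delta$ and $s\le\delta$.** By (S5), $|\zeta_\pm-z|\le C/(Ns)=O(N^{-1/2})$. Since $\psi$ is bounded and Lipschitz in the relevant range, $\Phi'(\zeta_\pm)=\Phi'(z)(1+o(1))$ and $\psi(\zeta_\pm)=\psi(z)+o(1)$, uniformly. We insert these into

$$
H_s''(\xi)=\frac{\Phi'(\zeta)}{s^2}\left[-\psi(\zeta)y'(\xi)^2+sy''(\xi)\right]
$$

and find

$$
R_1+R_2+R_3=\frac{D(x_j)\Phi'(z)}{2s^2}\,\big[z-\psi(z)+O(\delta)+o(1)\big].
$$

By (S2) this is negative for small $\delta$ and large $N$. The term $R_4$ is bounded.

**(iv) All other cases.** Now $x$ lies in a compact subset of $I$, and either $s>\delta$ or $|x-x_j|>\delta$. The derivatives of $H_s$ are bounded, directly in the first case and by (S3) and (S4) in the second. The term $R_3$ is bounded above, because $G/s^2=z^2G/y^2$ and $z\le2z_0$. Finally, $|R_4|\le Cs^{\theta_+}\min(1,1/s)\le CN^{1-\gamma_j}$.

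This proves (S6).

### S1.3 Proof of Lemma 4 and Theorem 2(a)

Let $Z_t=\min\{1,H_{s_t}(X_t)\}$ until the population reaches $i_{j-1}$ or $i_{j+1}$. From then on set $Z_t=0$ or $Z_t=1$, respectively. If $z>2z_0$ then $Z_t=1$, and $Z$ cannot increase. If $z\le2z_0$, the state $i_{j+1}$ cannot be reached in one step and (S6) applies. Hence

$$
\mathbb EZ_{t_N}\le Z_0+Ct_NN^{-1-\gamma_j}=\Phi(0)+o(1),
$$

where we used $y(i_j/N)/s_0=O(N^{-1/2})$. The probability in Lemma 4 is at most $\mathbb EZ_{t_N}$.

After $N\to\infty$, let $\varepsilon\to0$, $K\to1+\alpha$ and $z_0\to\infty$. The ratio $\Phi'(z)/\Phi'(0)$ tends to $e^{-z^2/2}$ for $z\ge-\sqrt{1+\alpha}$, continued to the left by a multiple of $|z|^{-1-\alpha}$. Its integral over $z<0$ tends to the bracket in (2), and its integral over $z>0$ tends to $\sqrt{\pi/2}$. So $\Phi(0)\to1/(1+q(\alpha))$, which proves Lemma 4.

Let $V_j$ be the largest probability, over all schedules, of fixation within $t_N$ steps from $i_j$. The remainder of a schedule is again a schedule. The strong Markov property therefore gives $0=V_0\le V_1\le\dots\le V_{k+1}=1$, and

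$$
V_j\le p_jV_{j+1}+(1-p_j)V_{j-1}\qquad(1\le j\le m),
$$

where $p_j$ is the bound of Lemma 4. Equivalently,

$$
V_{j+1}-V_j\ge\big[q(\lambda_{j-1}/\lambda_j)-o(1)\big](V_j-V_{j-1}).
$$

Summing these differences and using $V_{m+1}\le1$ bounds $V_1$ by the reciprocal of the bracket in Theorem 2(a), up to $o(1)$. By (1), $Q^*(t_N)\le(\rho+o(1))V_1$. ∎

## S2 Dynamics on the logarithmic time scale

For the constructions we measure time in units of $N\log N$ steps. A phase with $\sigma=+1$ is an *up-stroke*, and a phase with $\sigma=-1$ is a *down-stroke*. The estimates of this section are of a standard kind (compare [14–16]), and we include them for completeness.

For either update rule, write $\omega^+-\omega^-=F_\sigma(x)+O(D/N)$. The smooth function $F_\sigma$ has simple zeros at $x_0,\dots,x_{k+1}$.

We represent the population by a point on a chain with nodes $0,\dots,k+1$, in which link $j$ joins nodes $j$ and $j+1$. Each link consists of two parts. The part next to node $l$ has a coordinate $\nu\in[0,\nu_l]$, which stands for $|x-x_l|=N^{-\nu+o(1)}$. Here $\nu_l=1/2$ for internal nodes, and $\nu_l=1$ for the two end nodes. The node itself is at $\nu=\nu_l$, and the two parts meet at a junction, $\nu=0$.

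The point moves by the following rules.

* It follows the direction of $F_\sigma$, with $|\dot\nu|=|F_\sigma'(x_l)|$. Up-strokes thus move it towards odd nodes, and down-strokes towards even nodes.
* At an internal node it waits for the next switch. It then enters one of the two adjacent links, each with probability $1/2$.
* The end nodes are absorbing.

A finite list of strokes is *regular* if no trajectory arrives at a node or a junction exactly at the end of a stroke. Given the earlier strokes, this excludes only finitely many lengths for the next one. The arguments in Sec. S3 rest on strict inequalities, so the lists there can be made regular by small perturbations.

**Lemma 5.** *Fix a regular list which begins with an up-stroke. For either update rule, the probability that a single mutant has reached fixation by the end of the list tends to $\rho P$. Here $P$ is the probability that the point, launched into link $0$ from its left end, reaches node $k+1$.*

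*Proof.* Let $h_N\to\infty$ sufficiently slowly. By comparison with a biased random walk, within $o(N\log N)$ steps the mutant reaches $h_N$ copies with probability $\rho+o(1)$, and dies out with probability $1-\rho+o(1)$.

We then follow the process stroke by stroke. All estimates hold with probability tending to one. Away from the fixed points, Doob's and Gronwall's inequalities show that the process follows the flow. It therefore passes between fixed neighbourhoods of adjacent fixed points in $O(N)$ steps.

In a small neighbourhood of $x_l$, let $\mu=F_\sigma'(x_l)$. Choose a smooth coordinate $y$ with $F_\sigma y'=\mu y$ and $y'(x_l)=1$, as in Sec. S1.1. Until it leaves the neighbourhood, $Y_t=y(X_t)$ satisfies

$$
Y_{t+1}=(1+\mu/N)Y_t+O(D/N^2)+M_{t+1}.
$$

The martingale differences $M_{t+1}$ are $O(1/N)$, with conditional variance $O(D/N^2)$. As $X_t$ approaches an internal fixed point, $N^2$ times this variance tends to a positive constant.

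We use the martingale central limit theorem in the following form [17]. If martingale differences are uniformly $o(1)$, and the sum of their conditional variances converges in probability to a constant, then their sum is asymptotically centred normal with that variance.

*Internal fixed point, $\mu<0$.* Iterating the recursion gives $Y_t=(1+\mu/N)^tY_0+O(1/N)$, plus a weighted sum of martingale differences. By Azuma's inequality this sum stays below $N^{-1/2}\log N$ throughout the stroke. Hence $\nu$ increases at rate $|\mu|$ until it reaches $1/2$. If the stroke continues beyond that time, the term containing $Y_0$ becomes negligible. At the end of the stroke $\sqrt N\,Y_t$ is then asymptotically centred normal, conditionally on the earlier strokes.

*Internal fixed point, $\mu>0$.* The quantity $\tilde Y_t=(1+\mu/N)^{-t}Y_t$ equals $Y_0+O(1/N)$ plus a martingale. The variance which this martingale accumulates after time $t$ is $O(N^{-1}e^{-2\mu t/N})$. If $\sqrt N|Y_0|\to\infty$, Doob's inequality gives $\tilde Y_t=Y_0(1+o(1))$.

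If instead $\sqrt N\,Y_0$ is asymptotically centred normal, then so is $\sqrt N\,\tilde Y_t$ at $t=N\log\log N$, with positive variance. Its later changes are $o(1)$. The population thus leaves on either side with probability $1/2+o(1)$, starting from $\nu=1/2$. In both cases $\nu$ decreases at rate $\mu$.

*Absorbing fixed point.* Here $D\asymp|Y|$, so the conditional mean of $|Y_{t+1}|$ is $(1+\mu/N+O(N^{-2}))|Y_t|$. The product of these factors is $e^{\mu t/N}(1+o(1))$. Dividing $|Y_t|$ by it gives a non-negative martingale, with variance at most $C|Y_0|N^{-1}\max(1,e^{-\mu t/N})$. Therefore $Y_t=Y_0e^{\mu t/N}(1+o(1))$ as long as $N|Y_0|\min(1,e^{\mu t/N})\to\infty$.

Suppose that $\mu<0$ and that the stroke lasts until $N|Y_0|e^{\mu t/N}\to0$. Then $|Y_t|$ is a supermartingale which has already become $o(1)$, so it stays in the neighbourhood. Markov's inequality gives absorption.

These are the rules of the chain. Regularity excludes the borderline cases, and induction over the strokes completes the proof. ∎

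## S3 Construction of schedules

By Lemma 5 it suffices to construct finite lists of strokes for the chain. We always begin with a long up-stroke, which takes the point to node $1$.

### S3.1 Moran process: proof of Theorem 1

Measure distance along the chain by the time a down-stroke needs to cover it. At an internal fixed point $|F_\sigma'|$ does not depend on $\sigma$. Up-strokes therefore also have unit speed, except in the two *boundary parts* next to the end nodes.

Put $r_0=e^{\beta c(0)}$ and $r_1=e^{\beta|c(1)|}$. Then $F_+'(0)=r_0-1$ and $F_-'(0)=-(1-1/r_0)$. The left boundary part thus has length $\Lambda_0=1/(1-1/r_0)$, and up-strokes move the point out of it at speed $r_0>1$. If $k$ is odd, the same holds for the right boundary part, with $r_1$ and $\Lambda_1=1/(1-1/r_1)$.

Choose $\kappa\in(1/r_0,1)$, and let $h$ be shorter than every part of the chain. A *descent* is a long sequence of down-strokes of length $h$, separated by up-strokes of length $\kappa h$.

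A point released from an odd node advances by $(1-\kappa)h$ per pair of strokes, as long as it is outside the boundary parts. If it reaches an internal even node, it is back there after every later down-stroke. On link $0$ it enters the boundary part to a depth of at most $h$. The next up-stroke expels it, because $r_0\kappa h>h$. A descent therefore never causes extinction.

We alternate descents with long up-strokes. From an odd node $j\le k-1$, one period takes the point to node $j+2$ with probability $1/4$. If $k$ is even, node $k+1$ is reached in this way.

If $k$ is odd, the last link must be crossed during a descent. In this case $c(1)<0$, and the hypothesis says that $r_0\ne r_1$.

* If $r_1<r_0$, choose $\kappa\in(1/r_0,1/r_1)$. A point on link $k$ advances by at least $(1-\kappa r_1)h>0$ per pair of strokes, and so it reaches node $k+1$.
* If $r_1>r_0$, then $\Lambda_1<\Lambda_0$, and we take $h<\Lambda_0-\Lambda_1$. A point on link $k$ eventually ends a down-stroke in the right boundary part. It then does so every time, since an up-stroke takes it at most $\kappa h$ beyond the junction. We prolong the final down-stroke by an amount between $\Lambda_1$ and $\Lambda_0-h$. A point on link $k$ now reaches node $k+1$, while a point on link $0$ survives.

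In all cases extinction is impossible. From any odd node, fixation occurs within $k$ periods with probability at least $4^{-k}$. Finitely many periods therefore give $P\ge1-\varepsilon$. Together with Lemma 5 and (1), this proves Theorem 1. ∎

### S3.2 Fermi process: a ratchet

For the Fermi process, link $j$ has length $L_j$ and the point always moves at unit speed. Define the *level* $S$ as the time spent in up-strokes minus the time spent in down-strokes. To cross link $j$ to the right, the level must rise by $L_j$ if $j$ is even, and fall by $L_j$ if $j$ is odd. The directions are reversed for a crossing to the left.

**Lemma 6.** *Suppose that $L_0,\dots,L_k$ are distinct and $L_1<L_0$. For every $\varepsilon>0$ there is a single list of strokes which takes the point from any internal node to node $k+1$ with probability at least $1-\varepsilon$.*

*Proof.* Append an auxiliary link $k+1$ which is longer than all others, and treat node $k+1$ as internal. Call link $e$ *passable* if, for all $\varepsilon,\tau>0$, there is a list of strokes with two properties:

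* the level starts at zero and stays in $(-\tau,L_e+\tau)$;
* from any node other than $0$, the point finishes at or to the right of node $e+1$ with probability at least $1-\varepsilon$.

It suffices to show that link $k+1$ is passable. In each step below we choose the numbers of repetitions first, and then take $\eta>0$ sufficiently small.

**Step 1.** *If $e\ge2$ is even, and links $1,\dots,e-1$ are shorter than both link $0$ and link $e$, then $e$ is passable.*

Choose $W$ with $\max_{0<j<e}L_j<W<\min(L_0,L_e)$. Repeat the pair (up $W+\eta$, down $W$) many times, and finish with an up-stroke of length $L_e+\eta$.

The level never falls by more than $W$, so neither link $0$ nor link $e$ is crossed to the left. A point which enters link $0$ is returned by the next stroke. A point which enters link $e$ from the left never comes back, because the level stays above its value at entry. Until then the point performs a random walk, so it enters link $e$ with probability close to one. The final stroke carries it across.

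**Step 2.** *Some link $e\ge2$ is passable and longer than links $1,\dots,e-1$.*

Let $b\ge2$ be the first link longer than link $0$, and let $g$ be the longest of links $1,\dots,b-1$. If $b$ or $g$ is even, Step 1 applies to it. Suppose that both are odd. We show that $b$ is passable.

Fix a small $\tau'<\tau/3$, and begin with an up-stroke of length $L_b-\tau'>L_0$. A point which started at one of the nodes $1,\dots,b$ is now at an odd node in that range.

A *block* consists of $M\ge b$ down-strokes of length $L_g+\eta$, separated by up-strokes of length $L_g-\eta$. We require that $L_g+2M\eta<L_0$, and that $L_g-\eta$ exceeds all other lengths among $L_1,\dots,L_{b-1}$.

During a block, link $0$ is not crossed. A point which enters link $g$ from the right is returned by the next stroke, and a point which enters link $b$ from the left remains inside it. A point starting at node $b$ therefore ends the block inside link $b$ with probability tending to one as $M\to\infty$. From any smaller odd node it does so with probability at least $2^{-b}$, by always choosing the right-hand link.

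Follow the block by an up-stroke of length $L_g+2M\eta$. This ends $\eta$ above the level at which the block began. It returns the point to an odd node in $1,\dots,b$, and to node $b$ if it was inside link $b$.

Perform $M'$ such blocks, choosing first $M'$ and then $M$ large. With probability close to one, the point is inside link $b$ at the end of the last block. Omit the final up-stroke, and prolong the last down-stroke to length $L_b+\tau'$. This carries the point across.

If $M'\eta<\tau'$, the level never rises by $L_b$, so a point which started beyond link $b$ also finishes beyond it. For small $\eta$ the level stays in the required range.

**Step 3.** *Let $2\le e\le k$ be passable and longer than links $1,\dots,e-1$. Then the first longer link $e'>e$ is passable.*

We use *rounds* of three stages, with levels measured from the start of the round.

1. Apply a list for link $e$, with $\tau=\eta$ and failure probability $\varepsilon'$.
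2. Move to level $L_e-2\eta$. Oscillate $k+2$ times between this level and $2\eta$, finishing at $2\eta$.
3. If $e'$ is even, go up by $L_{e'}+\eta$ and then down by $L_{e'}-2\eta$. If $e'$ is odd, go up by $L_{e'}-4\eta$ and then down by $L_{e'}+\eta$.

For even $e'$, each round raises the level by $5\eta$, and no fall over any sequence of rounds exceeds $L_{e'}-\eta$. For odd $e'$, each round lowers the level by $3\eta$, and no rise exceeds $L_{e'}-\eta$. Hence link $e'$ is never crossed to the left.

Suppose that the point begins a round at one of the nodes $1,\dots,e'$, and that stage 1 succeeds. In stage 2 the level varies by less than $L_e$, so the point stays strictly to the right of node $e$. The oscillations are longer than all links strictly between $e$ and $e'$.

If the point always chooses the right-hand link in stages 2 and 3, it therefore reaches link $e'$ and crosses it. This event has a probability bounded below in terms of $k$ alone. If the point does not cross link $e'$, the two strokes of stage 3 leave it at one of the nodes $e-1,\dots,e'$. Since $e\ge2$, it is then ready for the next round.

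Take many rounds, then choose $\varepsilon'$ small, and then $\eta$ small. If $e'$ is even, omit the very last down-stroke. The list now ends with a stroke which clears link $e'$ to the right, and so $e'$ is passable.

Starting from Step 2 and iterating Step 3, we arrive at link $k+1$. ∎

### S3.3 Proof of Theorem 2(b)

If every stroke is longer than all links, the point performs a simple random walk on the nodes. From node $1$ it reaches node $k+1$ before node $0$ with probability $1/(k+1)$. Finitely many strokes come arbitrarily close to this value, which proves the first claim.

Now suppose that $L_m,\dots,L_k$ are distinct. If $m=0$, Lemma 6 applies directly. If $m=k$, the first claim suffices.

Otherwise we alternate two kinds of strokes. Those which move the point to the right on link $m$ are longer than all links. Those in the opposite direction have a length between $L_{m-1}$ and $L_m$. The point performs a simple random walk until it reaches node $0$ or node $m+1$, and it never crosses link $m$ to the left. After sufficiently many strokes, ending with a long one, it sits at one of the nodes $m+1,\dots,k+1$ with probability at least $1/(m+1)-\varepsilon$.

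By the definition of $m$ and distinctness, $L_{m+1}<L_m$. We may therefore apply Lemma 6 to the chain of links $m,\dots,k$, exchanging up and down if $m$ is odd. The combined list has $P\ge1/(m+1)-2\varepsilon$, and Lemma 5 completes the proof. ∎
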